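# Optimal entropy decay for feature weighting via polynomial replicator dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the entropy can decay in the evolutionary feature weighting of Daniilidis, Domínguez Corella and Wissgott. Their linear update indices are replaced by arbitrary polynomials of degree $d$ for which the entropy remains a Lyapunov function. The rate is the fraction of the entropy that one step is guaranteed to remove, from any weight vector that is coordinatewise at least one third of the equilibrium. For every dataset with $m$ features, the optimal rate is of order $1/m$ if $d=1$, and of order $\min\{1,d/\sqrt m\}$ if $d\ge2$. In particular, an explicit adaptive step size raises the rate of the original algorithm to order $1/\sqrt m$, and no strategy of bounded degree improves this order.

**Keywords:** feature weighting, replicator dynamics, relative entropy, lower bounds.

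## 1 Introduction, rate problem, and theoretical results

When feature weights are obtained by simulating an evolutionary process, the speed of that process matters, particularly for datasets with many features.

Daniilidis, Domínguez Corella and Wissgott [1] study such a process, proposed in [2]. They prove that a relative entropy decreases at every step and that the weights converge to an explicit interior equilibrium. They give no rate, and they leave more elaborate strategy functions for future work. We ask how much any other polynomial strategy can accelerate the decrease of the entropy, and we answer this up to absolute constants for every degree and every dataset.

The problem and the results are stated below, and the proofs are collected in Section 2. Section 3 works out an example. Section 4 gives the evolutionary interpretation and discusses earlier work.

### 1.1 The rate problem

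Let $m\ge2$, and let $\Phi\in[0,1]^{n\times m}$ be a normalized data matrix with column averages $\widetilde\Phi_1,\dots,\widetilde\Phi_m$. Write $\mathcal K^{m-1}$ for the standard simplex of $\mathbb R^m$ and $\mathcal K^{m-1}_+$ for its relative interior. Set
$$a_j:=\Big(\widetilde\Phi_j+\frac12\Big)^{-1},\qquad A:=\sum_{j=1}^m a_j,\qquad \gamma^*_j:=\frac{a_j}{A},\qquad V(\gamma):=\sum_{j=1}^m\gamma_j^*\log\frac{\gamma_j^*}{\gamma_j}.$$
Since $2/3\le a_j\le2$, we have
$$\frac{2m}3\le A\le 2m\qquad\text{and}\qquad\frac1{3m}\le\gamma_j^*\le\frac3m. \tag{1}$$

Given fitness functions $f=(f_1,\dots,f_m)$, the replicator update is
$$T_f(\gamma)_j:=\frac{\gamma_jf_j(\gamma)}{\sum_{s}\gamma_sf_s(\gamma)}.$$
The algorithm of [1] iterates $T_f$ with
$$f_j=1+h\Delta_j,\qquad \Delta_j(\gamma):=-\frac{\gamma_j}{a_j}+\frac2m\sum_{s=1}^m\gamma_s\widetilde\Phi_s, \tag{2}$$
and a step size $0<h<h_0:=\big(\frac12+(1-\frac2m)\max_j\widetilde\Phi_j\big)^{-1}$.

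The entropy $V$ is unbounded near the boundary of the simplex, whereas one step of (2) changes it by a bounded amount. We therefore measure rates on
$$\Omega:=\big\{\gamma\in\mathcal K^{m-1}\ \big|\ \gamma_j\ge\gamma_j^*/3\ \text{ for all } j\big\}.$$
By (1), this set contains the uniform weights, which are the initial point of the experiment in [1, Section 3].

**Definition 1.** A *strategy of degree $d\geq1$* is a tuple $f$ of real polynomials of degree at most $d$ that are positive on $\Omega$. Its *rate* is
$$\kappa(f):=\inf_{\gamma\in\Omega\setminus\{\gamma^*\}}\frac{V(\gamma)-V(T_f(\gamma))}{V(\gamma)}.$$
The strategy is *admissible* if every $f_j$ is positive on $\mathcal K^{m-1}_+$ and $V(T_f(\gamma))<V(\gamma)$ for all $\gamma\in\mathcal K^{m-1}_+\setminus\{\gamma^*\}$. We denote by $\kappa_d$ the supremum of $\kappa(f)$ over the admissible strategies of degree $d$.

The coefficients may depend on $m$ and $\Phi$ in any way, and no symmetry, monotonicity or bound on them is assumed. A positive factor common to all $f_j$ does not change $T_f$. Thus step sizes that are rational functions of $\gamma$ are covered, after clearing the denominator.

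The proof of [1, Theorem 1] shows that (2) is admissible. For any admissible strategy, continuity gives $T_f(\gamma^*)=\gamma^*$. Moreover, all orbits in $\mathcal K^{m-1}_+$ converge to $\gamma^*$, because $V$ is a strict Lyapunov function with compact sublevel sets. If also $T_f(\Omega)\subseteq\Omega$, then
$$V(\gamma^k)\le(1-\kappa(f))^k\,V(\gamma^0)\qquad\text{for all }\gamma^0\in\Omega,\ k\in\mathbb N.$$

### 1.2 Strategies and rate results

We start with the original update indices. Letting the step size depend on the current weights already gains a factor of order $\sqrt m$.

**Proposition 1 (Rates for constant and adaptive step sizes).** *The following strategies are admissible and satisfy $T_f(\Omega)\subseteq\Omega$.*

*(a) The strategy (2) with $0<h\le1/3$. Its rate is at least $h/(4m)$.*

*(b) The quadratic strategy $f_j(\gamma)=3\sqrt m\,\|\gamma\|_2^2+\Delta_j(\gamma)$, which gives the update (2) with the step size*
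$$h(\gamma):=\frac1{3\sqrt m\,\|\gamma\|_2^2}. \tag{3}$$
*Its rate is at least $1/(30\sqrt m)$.*

The order $1/m$ in (a) cannot be improved by choosing other linear indices.

**Proposition 2 (Limit for nonnegative coefficients).** *Let $f$ be admissible. Suppose that on the simplex each $f_j$ equals a homogeneous polynomial of degree $d\le m-1$ with nonnegative coefficients. Then, for every $k\in\mathbb N$,*
$$\sup_{\gamma\in\Omega\setminus\{\gamma^*\}}\frac{V(T_f^k(\gamma))}{V(\gamma)}\ge\Big(1-\frac d{m-1}\Big)^{2k}.$$
*In particular, $\kappa(f)\le2d/(m-1)$. The hypothesis holds with $d=1$ for every admissible strategy of degree one.*

This obstruction comes from the linearization at $\gamma^*$. For general polynomials the obstruction lies elsewhere: the dynamics almost stop at some point far from $\gamma^*$.

**Theorem 1 (Existence of spurious near-equilibria).** *Let $f$ be a strategy of degree $d$ such that $V(T_f(\gamma))\le V(\gamma)$ on $\Omega$, and suppose that $\delta:=d/\sqrt m\le1/7000$. Then there is $\bar\gamma\in\Omega$ such that*

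*(a) $\|\bar\gamma-\gamma^*\|_1\ge1/3$;*

*(b) $V(\bar\gamma)-V(T_f(\bar\gamma))\le2000\,\delta$;*

*(c) $\|T_f(\bar\gamma)-\bar\gamma\|_1\le200\sqrt\delta$.*

Together with a matching construction, this gives the main result.

**Theorem 2 (Optimal rate in every degree).** *For every $m\ge2$ and every data matrix $\Phi$,*
$$\frac1{12m}\le\kappa_1\le\frac2{m-1},$$
*and, for every $d\ge2$,*
$$\frac1{3360}\min\Big\{1,\frac d{\sqrt m}\Big\}\ \le\ \kappa_d\ \le\ \min\Big\{1,\frac{36000\,d}{\sqrt m}\Big\}.$$
*The lower bounds are achieved by explicit admissible strategies with $T_f(\Omega)\subseteq\Omega$.*

Thus, up to constant factors, the algorithm of [1] with $h=1/3$ is optimal among linear strategies, and the step size (3) is optimal among strategies of any fixed degree. A rate independent of $m$ is possible exactly when the degree is at least of order $\sqrt m$. The constants have not been optimized.

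For $d\ge2$, Theorem 2 concerns the worst single step. It does not assert that an exact orbit needs $1/\kappa_d$ steps. If the strategy may change with time and need not be admissible, the number of steps behaves as follows.

**Corollary 1 (Time-dependent strategies).** *Let $f^1,\dots,f^k$ be tuples of polynomials of degree at most $d$, chosen independently of the initial point, and let $\gamma^i:=T_{f^i}(\gamma^{i-1})$. Suppose that for every $\gamma^0\in\Omega$ all values $f^i_j(\gamma^{i-1})$ are positive and $V(\gamma^k)\le V(\gamma^0)/2$. Then*
$$(d+1)^k\ge\frac{\sqrt m}{72000}.$$
*For each fixed $d\ge2$, the least possible $k$ is of order $\log m$.*

## 2 Proofs

Throughout this section we write
$$p:=\gamma^*,\qquad u_j:=\frac{\gamma_j}{p_j},\qquad w_j:=|u_j-1|,\qquad \langle v\rangle:=\sum_jp_jv_j,\qquad M:=\langle u^2\rangle.$$
Then $\langle u\rangle=1$, $\langle w^2\rangle=M-1$ and $V(\gamma)=\langle u-1-\log u\rangle$. The definition of $T_f$ gives
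$$V(\gamma)-V(T_f(\gamma))=\sum_jp_j\log f_j(\gamma)-\log\sum_j\gamma_jf_j(\gamma). \tag{4}$$

For $t\ge1/3$ one has $t-1-\log t\le\min\{(t-1)^2,|t-1|\}$. For $t\ge1$ this is standard. For $t<1$, the quotient $(t-1-\log t)/(1-t)^2$ decreases in $t$ and equals $\frac94(\log3-\frac23)<1$ at $t=1/3$. Consequently,
$$V(\gamma)\le\log3\quad\text{and}\quad V(\gamma)\le\langle\min\{w^2,w\}\rangle\le M-1\qquad\text{for }\gamma\in\Omega. \tag{5}$$
We also use Pinsker's inequality $V(\gamma)\ge\frac12\|\gamma-p\|_1^2$.

Suppose that $\gamma_j^+$ is proportional to $\gamma_j\psi(u_j)$, where $\psi$ is positive and nonincreasing and $t\psi(t)$ is nondecreasing on $[0,\max_ju_j]$. With $u_{\min}:=\min_j u_j$, we then have
$$\frac{\gamma_j^+}{p_j}=\frac{u_j\psi(u_j)}{\langle u\psi(u)\rangle}\ge\frac{u_{\min}\psi(u_{\min})}{\psi(u_{\min})}=u_{\min}. \tag{6}$$
Such an update therefore does not leave $\Omega$.

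Finally, a polynomial of degree at most $d$ agrees on the simplex with a homogeneous polynomial of degree $d$. To obtain it, multiply each monomial by a suitable power of the sum of the variables.

### 2.1 Proof of Proposition 1

Let $\gamma\in\mathcal K^{m-1}_+$. In both cases $h\gamma_j/a_j\le1/2$. For (3), this follows from $\gamma_j\le\|\gamma\|_2$ and $\sqrt m\|\gamma\|_2\ge1$. Since $\gamma_j/a_j=u_j/A$, the fitness is a common positive multiple of $1-\eta u_j$, where
$$\frac1\eta:=A\Big(\frac1h+\frac2m\sum_s\gamma_s\widetilde\Phi_s\Big)\le\frac Ah+4. \tag{7}$$
As $\eta u_j\le hu_j/A\le1/2$, the fitness is positive and (6) applies.

In both cases $h\le\sqrt m/3$, so $\eta\le h/A\le1/(2\sqrt2)$. Hence $\varepsilon:=\eta/(1-\eta)$ satisfies $\varepsilon^2<1/3$. Dividing by $1-\eta$, we may take the fitness to be $1-\varepsilon(u_j-1)\ge1/2$. We insert this in (4) and use $-z-z^2\le\log(1-z)\le -z$ for $z\le1/2$. This gives
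$$V(\gamma)-V(T_f(\gamma))\ge(\varepsilon-\varepsilon^2)(M-1)=\eta(1-\varepsilon^2)(M-1)\ge\frac23\,\eta\,(M-1).$$
Thus both strategies are admissible.

Now let $\gamma\in\Omega$. In case (a), (1) and (7) give $1/\eta\le2m/h+4\le8m/(3h)$, and the claim follows from (5).

In case (b), we have $A\|\gamma\|_2^2=\sum_ja_jp_ju_j^2\le2M$, so that $1/\eta\le6\sqrt m\,M+4\le9\sqrt m\,M$. By (5),
$$MV(\gamma)=V(\gamma)+(M-1)V(\gamma)\le(1+\log3)(M-1).$$
The rate is therefore at least $2/\big(27(1+\log3)\sqrt m\big)\ge1/(30\sqrt m)$. $\square$

### 2.2 Proof of Proposition 2

Take the $f_j$ in their homogeneous form. Since $T_f(p)=p$, all values $f_j(p)$ coincide, and we may assume that they equal $1$. Let $D_{js}:=p_j\,\partial_sf_j(p)\ge0$. Euler's identity gives $Dp=d\,p$. The Jacobian of $T_f$ at $p$ is $J=(I-p\mathbf 1^{\top})(I+D)$, whence
$$\operatorname{tr}J=m+\operatorname{tr}D-\mathbf 1^\top(I+D)p\ge m-1-d.$$
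The range of $J$ lies in $H:=\{v\mid\sum_jv_j=0\}$, so $J|_H$ has the same trace. Since $\dim H=m-1$, the spectral radius of $J|_H$ is at least $1-d/(m-1)$.

For $v\in H$ we have $V(p+v)=\frac12|v|_p^2+o(|v|_p^2)$, where $|v|_p^2:=\sum_jv_j^2/p_j$. Letting $\gamma\to p$, we see that the supremum in the statement is at least the squared operator norm of $(J|_H)^k$ for this norm. The operator norm is at least the $k$th power of the spectral radius, which proves the bound.

If $f$ is admissible of degree one, then $f_j(\gamma)=\sum_sf_j(e_s)\gamma_s$ on the simplex, where the $e_s$ are its vertices. By continuity, $f_j(e_s)\ge0$. $\square$

### 2.3 Proof of Theorem 1

Let $\Gamma(\lambda)$ denote the gamma law with density proportional to $t^{\lambda-1}e^{-t}$ on $(0,+\infty)$. Let $\mathcal E$ be an exponential variable of mean one, independent of all other variables.

We need two lemmas. The first says that a nonnegative polynomial which drops quickly at the origin must be large further out.

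**Lemma 1 (Cost of an initial drop).** *Let $L$ be the least integer with $4^L\ge4d$. There are $W_0,\dots,W_L>0$ with sum $50$ such that*
$$Q(0)-Q(t)\le2t\Big(Q(0)+\sum_{\ell=0}^LW_\ell\,\mathbb E\,Q(4^\ell\mathcal E)\Big)$$
*for every $t\in[0,1]$ and every polynomial $Q$ of degree at most $d$ that is nonnegative on $[0,+\infty)$.*

*Proof.* Let $\mathcal L_0,\dots,\mathcal L_d$ be the Lagrange basis for the nodes $0^2,1^2,\dots,d^2$. For $t\in[0,1]$ we have $\mathcal L_0(t)=\prod_{r=1}^d(1-t/r^2)\ge1-2t$. For $i\ge1$,
$$|\mathcal L_i(t)|\le\frac t{i^2}\prod_{\substack{1\le r\le d\\ r\ne i}}\frac{r^2}{|i^2-r^2|}=\frac{2t}{i^2}\,\frac{(d!)^2}{(d-i)!\,(d+i)!}=\frac{2t}{i^2}\prod_{r=1}^i\Big(1-\frac i{d+r}\Big)\le\frac{2t}{i^2}\,e^{-i^2/(2d)}.$$
Interpolate the polynomial $s\mapsto Q(\theta s)$, evaluate at $s=t/\theta$, and average over $\theta\in[1,2]$. We obtain
$$Q(0)-Q(t)\le2t\Big(Q(0)+\sum_{i=1}^d\frac1{i^2}\int_{i^2}^{2i^2}\frac{e^{-i^2/(2d)}}{i^2}\,Q(s)\,ds\Big).$$

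Put $\ell=\ell(i):=\min\{L,\lceil\log_2i\rceil\}$. We claim that
$$i^{-2}e^{-i^2/(2d)}\le30\cdot4^{-\ell}e^{-s/4^\ell}\qquad\text{for }s\in[i^2,2i^2].$$
If $i\le2^L$, this follows from $4^{\ell-1}<i^2\le4^\ell$ and $4e^2<30$. If $i>2^L$, it follows from $i^{-2}\le4^{-L}$ and $s/4^L\le i^2/(2d)$.

The $i$th integral is thus at most $30\,\mathbb E\,Q(4^{\ell(i)}\mathcal E)$. The numbers $30\sum_{i:\,\ell(i)=\ell}i^{-2}$ have total at most $5\pi^2<50$. Increasing each of them gives the required $W_\ell$. $\square$

The second lemma limits how far a polynomial density can shift a mean.

**Lemma 2 (Polynomial changes of measure).**

*(a) Let $G\sim\Gamma(\lambda)$, and let $P$ be a polynomial of degree at most $d$ that is nonnegative on $[0,+\infty)$. Then $\mathbb E[GP(G)]\le(4d+2\lambda)\,\mathbb E P(G)$.*

*(b) Let $\xi$ be uniform on $\{-1,1\}^m$ and $S:=\sum_jp_j\xi_j$. Let $P$ be a polynomial of degree at most $d$ that is nonnegative on $\{-1,1\}^m$. Then $\mathbb E[|S|P(\xi)]\le7\delta\,\mathbb EP(\xi)$.*

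*Proof.* (a) We use the Gauss–Laguerre rule with $d+1$ nodes [4]. It has positive nodes and weights, and it is exact for $\Gamma(\lambda)$ up to degree $2d+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2i+\lambda$ for $0\le i\le d$, and off-diagonal entries $\sqrt{i(i+\lambda-1)}$ for $1\le i\le d$.

Since $\sqrt{i(i+\lambda-1)}\le i+(\lambda-1)/2$, all row sums are at most $4d+2\lambda$. The same bound therefore holds for all nodes. Applying the rule to $tP(t)$ and to $P(t)$ gives the claim.

(b) A polynomial $F$ of degree at most $r$ in uniform signs satisfies $\|F\|_{L^q}\le(q-1)^{r/2}\|F\|_{L^2}$ for $q\ge2$, and $\|F\|_{L^2}\le e^r\|F\|_{L^1}$; see [5, Theorems 9.21 and 9.22]. By (1), $\|S\|_{L^2}^2\le3/m$. Two applications of Hölder's inequality now give
$$\mathbb E[|S|P]\le\|S\|_{L^{2d}}\,\|P\|_{L^1}^{1-1/d}\,\|P\|_{L^2}^{1/d}\le e\sqrt{6d/m}\;\mathbb EP\le7\delta\,\mathbb EP.\qquad\square$$

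The proof of the theorem has four steps. Step 1 bounds the decrease of the entropy by a ratio of polynomials. Step 2 introduces a random weight vector, and Step 3 shows that no fitness function can substantially favor its small coordinates. Step 4 selects a suitable realization.

**Step 1.** (*Reduction to a ratio of polynomials*). The map $x\mapsto\gamma=\frac13p+\frac23x$ sends $\mathcal K^{m-1}$ onto $\Omega$. Let $g_j$ be the homogeneous polynomial of degree $d$ with $g_j(x)=f_j(\gamma)$ on the simplex. It is positive on $[0,+\infty)^m\setminus\{0\}$. Define $N:=\sum_jp_jg_j$ and, for $x\in\mathcal K^{m-1}$,
$$r(x):=1-\frac{\sum_jx_jg_j(x)}{N(x)}\le1,\qquad \nu_j(x):=\frac{p_jg_j(x)}{N(x)}.$$
Then $\nu(x)\in\mathcal K^{m-1}_+$ and $\sum_j\gamma_jf_j(\gamma)=N(x)\big(1-\frac23r(x)\big)$. By (4),
$$\big[V(\gamma)-V(T_f(\gamma))\big]+V(\nu(x))=-\log\Big(1-\frac23r(x)\Big).$$
Both terms on the left are nonnegative, so $r(x)\ge0$. Convexity of the right-hand side in $r\in[0,1]$ yields
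$$\big[V(\gamma)-V(T_f(\gamma))\big]+V(\nu(x))\le r(x)\log3. \tag{8}$$

**Step 2.** (*A random weight vector*). With $L$ and $W_\ell$ from Lemma 1, set
$$\tau:=\frac4{d\sqrt m},\qquad s_\ell:=4^\ell\tau,\qquad\lambda_\ell:=\frac{3\delta W_\ell}{s_\ell}\qquad(0\le\ell\le L).$$
Take uniform signs $\xi_j$ and variables $G_{j\ell}\sim\Gamma(\lambda_\ell p_j)$, all independent. Define
$$Z_j:=\sum_{\ell=0}^Ls_\ell G_{j\ell},\qquad Y_j:=p_j(1+\xi_j)+Z_j,\qquad Z:=\sum_jZ_j,\qquad S:=\sum_jp_j\xi_j.$$
The $Y_j$ are independent and almost surely positive, and $\|Y\|_1=1+S+Z$.

Conditioning on the gamma variables and applying Lemma 2(b), we get
$$\mathbb E[|S|N(Y)]\le7\delta\,\mathbb EN(Y). \tag{9}$$

Next, fix $\ell$. The sum $G_\ell:=\sum_jG_{j\ell}$ has law $\Gamma(\lambda_\ell)$. By the standard gamma–Dirichlet decomposition, it is independent of the proportions $(G_{j\ell}/G_\ell)_j$. Condition on these proportions, on $\xi$, and on all $G_{j\ell'}$ with $\ell'\ne\ell$. Then $N(Y)$ is a polynomial in $G_\ell$ of degree at most $d$, nonnegative on $[0,+\infty)$, so Lemma 2(a) applies.

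Since $4^L<16d$, we have $\sum_\ell s_\ell\le22d\tau$. As $Z=\sum_\ell s_\ell G_\ell$, it follows that
$$\frac{\mathbb E[ZN(Y)]}{\mathbb EN(Y)}\le\sum_\ell s_\ell(4d+2\lambda_\ell)\le88d^2\tau+300\delta=652\,\delta. \tag{10}$$

**Step 3.** (*An inequality for each feature*). We claim that
$$\mathbb E[Y_jg_j(Y)]\ge(1-3\delta)\,p_j\,\mathbb Eg_j(Y)\qquad\text{for every }j. \tag{11}$$
Fix $j$ and put
$$Q(t):=\mathbb E\,g_j(Y_1,\dots,Y_{j-1},\,t+Z_j,\,Y_{j+1},\dots,Y_m).$$
This polynomial has degree at most $d$ and is nonnegative on $[0,+\infty)$. By independence,
$$\mathbb Eg_j(Y)=\frac{Q(0)+Q(2p_j)}2,\qquad\mathbb E[\xi_jg_j(Y)]=\frac{Q(2p_j)-Q(0)}2.$$

If $G\sim\Gamma(\lambda)$, then $G+\mathcal E\sim\Gamma(\lambda+1)$. Hence $\mathbb E[G\varphi(G)]=\lambda\,\mathbb E\varphi(G+\mathcal E)$ for every polynomial $\varphi$. We apply this to each $G_{j\ell}$ and discard the nonnegative contribution of the event $\xi_j=1$:
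$$\mathbb E[Z_jg_j(Y)]\ge\frac{p_j}2\sum_\ell\lambda_\ell s_\ell\,\mathbb EQ(s_\ell\mathcal E)=\frac{3\delta p_j}2\sum_\ell W_\ell\,\mathbb EQ(s_\ell\mathcal E).$$

By (1), $2p_j/\tau\le3\delta/2\le1$. Lemma 1, applied to $t\mapsto Q(\tau t)$ at the point $2p_j/\tau$, gives
$$Q(0)-Q(2p_j)\le3\delta\Big(Q(0)+\sum_\ell W_\ell\,\mathbb EQ(s_\ell\mathcal E)\Big).$$
Since $Y_j-p_j=p_j\xi_j+Z_j$, the two sums over $\ell$ cancel, and we are left with
$$\mathbb E[(Y_j-p_j)g_j(Y)]\ge-\frac{3\delta p_j}2\,Q(0)\ge-3\delta\,p_j\,\mathbb Eg_j(Y).$$
This is (11).

**Step 4.** (*Choice of the point*). Let $x:=Y/\|Y\|_1$. By homogeneity,
$$\|Y\|_1\,r(x)\,N(Y)=(1+S+Z)N(Y)-\sum_jY_jg_j(Y).$$
Summing (11) over $j$ and using (9) and (10), we obtain
$$\mathbb E\big[\big(\|Y\|_1r(x)+|S|+Z\big)N(Y)\big]\le(3+2\cdot7+2\cdot652)\,\delta\,\mathbb EN(Y).$$
As $N(Y)>0$ almost surely, some realization satisfies
$$\|Y\|_1r(x)+|S|+Z\le1400\,\delta\le\frac15.$$
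Fix this realization and set $\bar\gamma:=\frac13p+\frac23x$. All three terms on the left are nonnegative. Therefore $\frac45\le\|Y\|_1\le\frac65$ and $r(x)\le1750\,\delta$.

We have $\|Y\|_1(x_j-p_j)=p_j\xi_j+Z_j-(S+Z)p_j$, and so
$$\|Y\|_1\,\|x-p\|_1\ge1-|S|-2Z\ge\frac35.$$
Thus $\|x-p\|_1\ge1/2$, which proves (a).

Since $1750\log3<2000$, inequality (8) proves (b). It also gives $V(\nu)\le2000\,\delta$ for $\nu:=\nu(x)$, whence $\|p-\nu\|_1\le64\sqrt\delta$ by Pinsker's inequality.

Finally, $\|Y\|_1\ge4/5$ gives $\bar\gamma_j\le2p_j+Z_j$, and $r(x)\ge0$ gives $T_f(\bar\gamma)_j\ge\bar\gamma_j\nu_j/p_j$. Hence
$$\begin{aligned}\|T_f(\bar\gamma)-\bar\gamma\|_1&=2\sum_j\big(\bar\gamma_j-T_f(\bar\gamma)_j\big)_+\le2\sum_j(2p_j+Z_j)\Big(1-\frac{\nu_j}{p_j}\Big)_+\\&\le2\|p-\nu\|_1+2Z\le128\sqrt\delta+2800\,\delta\le200\sqrt\delta.\end{aligned}$$
This proves (c). $\square$

### 2.4 Proof of Theorem 2

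The bounds on $\kappa_1$ follow from Proposition 1(a) with $h=1/3$ and from Proposition 2.

Let $f$ be any strategy of degree $d$ that does not increase $V$ on $\Omega$. Clearly $\kappa(f)\le1$. We also have
$$\kappa(f)\le\frac{36000\,d}{\sqrt m}. \tag{12}$$
This is trivial if $d/\sqrt m>1/7000$. Otherwise, Theorem 1(a) and Pinsker's inequality give $V(\bar\gamma)\ge1/18$, and (12) follows from Theorem 1(b).

It remains to construct fast strategies. We first estimate a single step.

**Lemma 3 (Descent estimate).** *Let $\gamma\in\mathcal K^{m-1}_+$, $R\ge\max_ju_j$ and $2\le B\le R$. Let $\psi:[0,R]\to(0,1]$ be continuously differentiable, with*
$$0\le-t\psi'(t)\le\frac{\psi(t)}2\ \text{ on }[0,R],\qquad-\psi'(t)\ge\frac1{28B}\ \text{ on }[0,B].$$
*Let $\gamma^+\in\mathcal K^{m-1}_+$ be proportional to $(\gamma_j\psi(u_j))_j$. Then $V(\gamma^+)<V(\gamma)$ unless $\gamma=p$. If $\gamma\in\Omega$, then $\gamma^+\in\Omega$ and*
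$$V(\gamma)-V(\gamma^+)\ge\frac1{168}\big\langle\min\{w^2/B,\,w\}\big\rangle\ge\frac{V(\gamma)}{168B}. \tag{13}$$

*Proof.* Dividing $\psi$ by $\psi(1)\le1$ preserves the conditions on $\psi'$, so assume that $\psi(1)=1$. By (4) and the inequalities $1-1/z\le\log z\le z-1$,
$$V(\gamma)-V(\gamma^+)\ge\Big\langle1-\frac1{\psi(u)}+u-u\psi(u)\Big\rangle=\Big\langle\big(1-\psi(u)\big)\Big(u-\frac1{\psi(u)}\Big)\Big\rangle.$$
The function $\psi$ is nonincreasing and $\sqrt t\,\psi(t)$ is nondecreasing. Hence $1/\psi(t)$ lies between $1$ and $\sqrt t$. The two factors above therefore have the same sign, and
$$V(\gamma)-V(\gamma^+)\ge\big\langle|1-\psi(u)|\,|u-\sqrt u|\big\rangle.$$
The lower bound on $-\psi'$ and the condition $B\ge2$ give
$$|1-\psi(u_j)|\ge\frac{\min\{w_j,B-1\}}{28B}\ge\frac1{56}\min\Big\{\frac{w_j}B,1\Big\}.$$
This proves the strict decrease.

On $\Omega$ we have $|u_j-\sqrt{u_j}|=w_j\sqrt{u_j}/(1+\sqrt{u_j})\ge w_j/3$, which gives the first inequality in (13). The second follows from (5), and $\gamma^+\in\Omega$ follows from (6). $\square$

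Let $d\ge2$ and
$$q:=\min\Big\{\Big\lfloor\frac{d+2}4\Big\rfloor,\lfloor\sqrt m\rfloor\Big\}\ge\frac15\min\{d,\sqrt m\}.$$
Let $C_q$ be the Chebyshev polynomial defined by $C_q(\cos\theta)=\cos q\theta$, and put
$$\Lambda(t):=\Big(\frac{1-C_q(1-2t)}{2q^2t}\Big)^2,\qquad P(t):=1-\frac{q^2}4\int_0^t\Lambda(s)\,ds.$$
These are polynomials of degrees $2q-2$ and $2q-1$, and
$$\Lambda(\sin^2\theta)=\Big(\frac{\sin q\theta}{q\sin\theta}\Big)^4.$$
Hence $0\le\Lambda(t)\le\min\{1,(q^2t)^{-2}\}$ on $(0,1]$. If $\theta\in[0,\pi/2]$ and $\sin\theta\le1/q$, then $q\theta\le\pi/2$, so $\sin q\theta\ge\frac2\pi q\sin\theta$. Thus $\Lambda\ge(2/\pi)^4>1/7$ on $[0,q^{-2}]$. It follows that
$$\frac12\le P(t)\le1\ \text{ and }\ 0\le-tP'(t)\le\frac14\ \text{ on }[0,1],\qquad-P'(t)\ge\frac{q^2}{28}\ \text{ on }[0,q^{-2}]. \tag{14}$$

We define the strategy by
$$R(\gamma):=\sqrt m\Big(2q+\frac M{2q}\Big),\qquad f_j(\gamma):=R(\gamma)^{2q-1}\,P\Big(\frac{u_j}{R(\gamma)}\Big). \tag{15}$$
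Since $M=\sum_j\gamma_j^2/p_j$ is quadratic, $f_j$ is a polynomial of degree at most $4q-2\le d$. By (1),
$$R\ge2\sqrt{mM}\ge\sqrt{M/p_j}\ge u_j.$$
Set $B:=R/q^2$, so that $2\le B\le R$. By (14), Lemma 3 applies with $\psi(t)=P(t/R)$. Thus $f$ is admissible and $T_f(\Omega)\subseteq\Omega$.

Let $\gamma\in\Omega$. If $M\le4q^2$, then $B\le4\sqrt m/q$, and (13) gives
$$V(\gamma)-V(T_f(\gamma))\ge\frac q{672\sqrt m}\,V(\gamma).$$
If $M>4q^2$, then $R\le\sqrt m\,M/q$ and $M-1\ge3M/4$. Since $B\le R$ and $w_j\le R$, inequality (13) gives
$$V(\gamma)-V(T_f(\gamma))\ge\frac{M-1}{168R}\ge\frac{3q}{672\sqrt m}\ge\frac q{672\sqrt m}\,V(\gamma),$$
where the last step uses $V(\gamma)\le\log3$. We conclude that
$$\kappa(f)\ge\frac q{672\sqrt m}\ge\frac1{3360}\min\Big\{1,\frac d{\sqrt m}\Big\}.\qquad\square$$

### 2.5 Proof of Corollary 1

Take each $f^i_j$ homogeneous of degree $d$. Set $y^0:=\gamma^0$ and $y^i_j:=y_j^{i-1}f^i_j(y^{i-1})$. By induction, $y^i$ is a positive multiple of $\gamma^i$. Moreover, $y_j^k=\gamma_j^0F_j(\gamma^0)$, where $F_j$ is a polynomial of degree $(d+1)^k-1$ that is positive on $\Omega$. The $k$ steps therefore form a single step $T_F$ with $\kappa(F)\ge1/2$, and (12) gives the lower bound.

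For the upper bound, let $R\ge4$ and consider the quadratic fitness $\psi_R(u_j)$, where
$$\psi_R(t):=\frac34+\frac14\Big(1-\frac tR\Big)^2.$$
Suppose that $\gamma\in\Omega$ and $\max_ju_j\le R$. Lemma 3 applies with $B=R/2$, so the step stays in $\Omega$ and does not increase $V$. By $u_j\ge1/3$ and Jensen's inequality,
$$\langle u\psi_R(u)\rangle\ge\frac34+\frac1{12}\Big(1-\frac1R\Big)^2\ge\frac34\cdot\frac{17}{16}.$$
Also $u_j\psi_R(u_j)\le R\psi_R(R)=3R/4$. After the step we thus have $\max_ju_j\le16R/17$.

Initially $\max_ju_j\le3m$, so at step $i$ we may use $R_i:=\max\{4,\,3m(16/17)^{i-1}\}$. After $O(\log m)$ steps we have $R_i=4$. From then on, (13) multiplies $V$ by at most $1-1/336$ at each step. $\square$

## 3 An illustrative example

The constants in Theorem 2 are far apart, but the gain from (3) is visible in moderate dimensions. Let $m$ be even, and take $m/2$ copies of each column of the minimal example in [1, Section 4.5]. Half of the column averages equal $3/4$ and half equal $1/4$. Then
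$$\gamma_j^*\in\Big\{\frac3{4m},\frac5{4m}\Big\},\qquad A=\frac{16m}{15},\qquad\sum_s\gamma_s^*\widetilde\Phi_s=\frac7{16},\qquad\|\gamma^*\|_2^2=\frac{17}{16m}.$$

In the notation of Section 2.1, the linearized update at $\gamma^*$ multiplies every tangent vector by $1-\varepsilon$. By (7), the relaxation time is
$$\frac1\varepsilon=\frac1\eta-1=\frac{16m}{15h}-\frac1{15}.$$
For every constant step size $h<h_0$, this exceeds $(4m-5)/3$. For the step size (3), it equals $\frac{17}5\sqrt m-\frac1{15}$.

**Table 1.** Relaxation times at the equilibrium, rounded to the nearest integer.

| $m$ | Constant step, limit $h\to h_0$ | Adaptive step (3) |
|---:|---:|---:|
| $10^2$ | 132 | 34 |
| $10^3$ | 1332 | 107 |
| $10^4$ | 13332 | 340 |
| $10^6$ | 1333332 | 3400 |

Once the column averages are known, both updates cost $O(m)$ operations per step.

## 4 Interpretation in terms of evolutionary systems

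### 4.1 Degree and size of the contests

A fitness function of degree $d$ is the expected payoff of a gene that meets $d$ independently drawn opponents; see [6] for such multiplayer games. If every outcome of a contest has nonnegative payoff, Proposition 2 limits the rate to order $d/m$. For $2\le d\le\sqrt m$ and large $m$, the optimal order $d/\sqrt m$ therefore requires negative payoffs in some contests, although all expected payoffs remain positive.

The proof of Theorem 1 explains why the gain stops there. To correct a typical feature, its fitness must fall when its weight grows by about $1/m$. By Lemma 1, a nonnegative polynomial of low degree that falls this quickly must be large at greater weights. It then rewards features that are already heavily overweighted. A total mass of order $d/\sqrt m$ on such features suffices to offset the correction.

### 4.2 Perturbations and scope

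Theorem 1(c) has a consequence for arbitrarily long runs. Under its hypotheses, an error of $\ell^1$-size $200\sqrt\delta$ per step can hold the weights at $\bar\gamma$ forever. This size tends to zero whenever $d=o(\sqrt m)$.

Conversely, $V$ is $3$-Lipschitz on $\Omega$ for the $\ell^1$-norm. Suppose that the strategy (15) is run with errors of size at most $\zeta$ that keep the weights in $\Omega$. Then $\limsup_kV(\gamma^k)\le3\zeta/\kappa(f)$. For $d\ge\sqrt m$, this is at most an absolute constant times $\zeta$.

These results concern the dynamics, not the cost of computing $\gamma^*$, which has a closed form. The restriction on the degree is essential. The fitness $a_j/\gamma_j$ reaches $\gamma^*$ in one step, and it has degree $m-1$ after clearing denominators. On the other hand, the proof of Theorem 1 uses no property of the interior equilibrium other than $\gamma_j^*\le3/m$. It therefore applies to any other weighting rule with this property.

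### 4.3 Related literature

The closest work is [1], which supplies the update (2), the equilibrium and the Lyapunov function. The framework originates in [2]. Its continuation [3] studies convergence and persistence, including for quadratic altruistic and selfish strategies. We are not aware of earlier bounds on the best possible rate in terms of the degree and the number of features.

Relative entropy is a classical Lyapunov function for replicator dynamics [7]. For its use in discrete time, see [8, 9]. Chok and Vasil [10] analyze a linear multiplicative update whose step size depends on the state through a maximum over the coordinates. Harper and Safyan [11] accelerate evolutionary dynamics by momentum. The first rule is not polynomial and the second uses memory, so both lie outside Definition 1. Aguirre and Ostrovskii [12] prove oracle lower bounds for entropy-smooth optimization on the simplex. In our setting the strategy has full knowledge of the data, and the obstruction comes from positivity and degree.

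Several tools in the proofs are borrowed. Square-root degree bounds are familiar from the approximation of Boolean functions [13], and nodes at perfect squares appear in Špalek's dual polynomial for the OR function [14]. Lemma 2(a) rests on the link between polynomial densities and extreme zeros of orthogonal polynomials, which is used in polynomial optimization in [15]. The gamma identity in Step 3 is a case of size biasing [16], and $\Lambda$ is the classical Jackson kernel. The ingredients specific to the present problem are the multiscale random weight vector of Step 2 and the state-dependent scale in (15).
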